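# Learnability of Networks with Feedback: A Sharp Composition Theorem under Bounded Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

The growth function of a feedforward network is at most the product of the growth functions of its modules. We extend this fact to networks whose modules are used in an arbitrary order, which may depend on the input and on the unknown parameters. If module $v$ has growth function $\Pi_v$ and is called at most $s_v$ times per input, then the network satisfies
$$\ln\Pi(m)\;\le\;\Big(1+\frac12+\dots+\frac1m\Big)\sum_v s_v\ln\Pi_v(m).$$
The harmonic factor is the best possible for every $m$. A companion bound covers Boolean modules that are polled often but rarely answer 1. It shows that a discrete-time recurrent network of leaky integrate-and-fire neurons, with $W$ parameters and at most $s$ spikes per neuron, has VC-dimension $\widetilde O(sW)$. The number of time steps enters only through logarithms. For dense networks with fixed leaks, we match the bound up to a constant over a wide range of parameters. We also consider diffusion models with a known noise distribution, local rules of total VC-dimension $D$, and at most $s$ state changes per node. Their influence functions are PAC learnable from $\widetilde O(sD/\epsilon)$ cascades without timestamps. All results concern sample complexity, not running time.

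## 1 Introduction

A basic principle of learning theory is that a network is about as complex as the sum of its parts. The classical proof [6, 4] visits the modules in topological order. Once the earlier modules are fixed on a sample of size $m$, the next module receives $m$ known inputs, and so has at most $\Pi_v(m)$ behaviors.

Many networks have no such order. In a social network, $u$ may influence $v$ in one cascade and be influenced by $v$ in another. In a recurrent spiking network, the firing order depends on the stimulus and on the weights. In a modular system, each module may choose its successor. The usual remedy is to unroll the computation in time, which charges for every module at every step. With $n$ modules this loses a factor of $n$, even if each module is used only once per input.

Narasimhan, Parkes and Singer [19] proposed that this loss can be avoided for the linear threshold (LT) model of influence. They viewed a cascade as a neural network with tied weights, and stated a VC-dimension bound nearly linear in the number of parameters. Their argument replaces a shattered set by its image after one step. That image depends on the weights, so it is not a fixed shattered set. Indeed, iterating threshold functions with tied weights can increase the VC-dimension polynomially [7]. Their statement nevertheless raises a general question:

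*When is a network with feedback no harder to learn than the sum of its parts?*

We show that it suffices, up to logarithmic factors, that each module is used, or changes state, a bounded number of times per input. Acyclicity, monotonicity and linearity are all unnecessary.

**Our results.**

- **A sharp composition theorem.** For arbitrary modules called at most $s_v$ times each, an adaptive order multiplies the classical bound on the log growth function by at most $H_m=\sum_{k\le m}1/k$ (Theorem 1). For no $m$ can this factor be reduced (Theorem 3).

- **Recurrent spiking networks.** We prove a similar bound for Boolean modules that rarely answer 1 (Theorem 4). For leaky integrate-and-fire networks with $W$ parameters, $T$ time steps and at most $s$ spikes per neuron, it gives VC-dimension $\widetilde O(sW)$. With $n$ units and fixed leaks, the largest possible VC-dimension is $\Theta(sn^2\ln n\ln T)$ whenever $T\ge n$ and $s\ln T\le n^{1-\gamma}$ for a constant $\gamma>0$ (Theorem 5). We also bound the test error using the spike counts observed in training (Corollary 6).

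- **General models of influence.** Under the conditions stated in the abstract, influence functions are properly PAC learnable from $\widetilde O(sD/\epsilon)$ pairs of initial and final sets (Theorem 7). This covers the general threshold model of [15] with any activation classes of finite pseudo-dimension.

**Related work.** Composition bounds go back to Cover [6] and Baum and Haussler [4]. Later bounds for cascades of automata [20] and for looped ReLU modules [17] also take the order of the modules as given.

For recurrent threshold networks, Koiran and Sontag [16] proved the upper bound $O(\min\{WT\ln(WT),\,W^2+W\ln(WT)\})$. For a single module iterated $T$ times, the end-to-end VC-dimension can grow linearly in $T$ [14, 10], so some limit on reuse is needed. Unrolling a spiking network one spike at a time gives $\widetilde O(nsW)$, and our bound removes the factor $n$. Rademacher bounds for spiking networks appear in [23]. In continuous time with trainable delays, the VC-dimension can be quadratic even without feedback [18].

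Our proofs use several known ideas:

- leave-one-out analysis under a random permutation [13, 21];
- the link between label entropy and the growth function [12], and Han's inequality [9];
- the conversion of mistake bounds into covers [5];
- digit extraction, for the spiking lower bound [3, 7].

The closest technique is that of Wu, Heidari, Grama and Szpankowski [22], who construct sequential covers of size $e^{O(d\ln^2m)}$ for one class of VC-dimension $d$ on random inputs. In our setting, the inputs to each module are produced by the unknown modules themselves. To our knowledge, no nearly additive bound was known for general classes in this setting.

## 2 The Model

A *module* $v$ has a set of queries, a set of answers, and a class $\mathcal G_v$ of functions from queries to answers. Its growth function is
$$\Pi_v(k)=\max_{q_1,\dots,q_k}\big|\{(g(q_1),\dots,g(q_k)):g\in\mathcal G_v\}\big|,$$
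which we assume is finite. Queries and answers may be arbitrary objects.

An *adaptive network* consists of finitely many modules and a fixed deterministic *controller*. Given the input $x$ and the calls made so far, the controller either halts with an output or sends a query to a module of its choice. For $\mathbf g=(g_v)\in\prod_v\mathcal G_v$, module $v$ answers query $q$ with $g_v(q)$. We place no computational restriction on the controller. Randomness can be modeled as part of $x$.

The *transcript* $\tau_{\mathbf g}(x)$ lists all calls and their answers. The growth function of the network is
$$\Pi(m)=\sup_{x_1,\dots,x_m}\big|\{(\tau_{\mathbf g}(x_1),\dots,\tau_{\mathbf g}(x_m)):\mathbf g\}\big|.$$
The input and transcript determine the output, so $\Pi$ also bounds the growth function of the end-to-end class. Transcripts appear only in the analysis, and the learner never sees them.

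We consider two limits on reuse, each required to hold for all $x$ and $\mathbf g$.

- A module is **$s$-call** if it is called at most $s$ times.
- A module is **$(s,T)$-sparse** if its answers lie in $\{0,1\}$, it is called at most $T$ times, and at most $s$ of its answers are 1.

The notation $\widetilde O$ hides factors polylogarithmic in the parameters, including $T$. We make the usual measurability assumptions.

## 3 Modules with Few Calls

If the modules are called in a fixed sequence, the classical argument gives $\Pi(m)\le\prod_v\Pi_v(m)^{s_v}$. Our main result removes the fixed sequence.

**Theorem 1 (Adaptive composition).** *If each module $v$ is $s_v$-call, then for every $m\ge1$,*
$$\Pi(m)\;\le\;\prod_v\prod_{k=1}^m\Pi_v(k)^{s_v/k}\;\le\;\Big(\prod_v\Pi_v(m)^{s_v}\Big)^{H_m}.$$

Since the modules cannot be ordered, the proof orders the examples, at random. It reveals one whole transcript at a time. When the $k$-th example calls a module, the corresponding calls of the first $k-1$ examples are already known. These $k$ calls are exchangeable, and given the queries, their answers carry at most $\ln\Pi_v(k)$ units of entropy in total. The last answer therefore contributes at most $\ln\Pi_v(k)/k$. The details are in Section A.1.

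**Corollary 2 (End-to-end VC-dimension).** *Suppose each module $v$ is $s_v$-call and satisfies $\Pi_v(k)\le(k+1)^{d_v}$. If the network has binary output and $D=\sum_vs_vd_v\ge2$, then its VC-dimension is $O(D\ln^2D)$.*

The growth condition holds for a Boolean class of VC-dimension $d_v$. It also holds for a feedforward threshold network with $d_v$ parameters and any number of output bits. Consider, for example, a pool of such networks with $W$ parameters in total. Each passes a message to a successor that it selects, and each is used at most once per input. This system has VC-dimension $O(W\ln^2W)$, however many networks it contains and however long the messages are.

The harmonic number in Theorem 1 is exact.

**Theorem 3 (Optimality of the harmonic factor).** *For all integers $m,s\ge1$ and $B\ge2$, there is an adaptive network with $m!$ modules, each $s$-call, such that*
$$\Pi_v(k)\le kB+1\ \text{ for all }v,k,\qquad\text{and}\qquad\Pi(m)\ge B^{\,s\,m!\,H_m}.$$
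*Consequently, $\ln\Pi(m)\big/\sum_vs\ln\Pi_v(m)\to H_m$ as $B\to\infty$.*

## 4 Recurrent Spiking Networks

A spiking neuron is consulted at every time step, and its silence carries information. Theorem 1 would charge for all $T$ consultations. The next result charges only for the spikes, up to logarithms.

**Theorem 4 (Sparse modules).** *Suppose each module $v$ is $(s_v,T)$-sparse, and fix $m\ge1$. Let $\kappa_v=3\log_2\Pi_v(mT)+6$. If $\mathcal G_v$ consists of halfspaces $q\mapsto\mathbf 1(\langle w,q\rangle\ge0)$ on $\mathbb R^{d_v}$ with $d_v\ge1$, one may instead take $\kappa_v=d_v$. With $L_v=1+\max\{0,\ln(m/\kappa_v)\}$,*
$$\ln\Pi(m)\;\le\;\sum_v\kappa_vL_v\big(s_v\ln(T+1)+L_v\big).$$

The proofs of Theorems 1 and 4 treat each module separately. For a network with modules of both kinds, the corresponding terms add.

**The leaky integrate-and-fire model.** Fix an arbitrary directed graph whose units are *input channels* and *neurons*. Let $N(v)$ be the set of in-neighbors of neuron $v$. An input assigns a real value $S_u(t)$ to each channel $u$ at each time $0\le t<T$. Neuron $v$ has weights $w_{vu}$ of either sign, a threshold $\theta_v$, and a leak $\alpha_v\in[0,1]$. Starting from $U_v(0)=S_v(0)=0$, it evolves for $t=1,\dots,T$ by
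$$U_v(t)=\alpha_vU_v(t-1)-\theta_vS_v(t-1)+\sum_{u\in N(v)}w_{vu}S_u(t-1),\qquad S_v(t)=\mathbf 1\big(U_v(t)\ge\theta_v\big).\tag{1}$$
The network predicts 1 if a designated output neuron ever fires.

Put $d_v=|N(v)|+1$ and $W=\sum_vd_v$. Let $\mathcal N_s$ be the class of functions
$$x\mapsto\mathbf 1(\text{the output neuron fires, and no neuron fires more than }s\text{ times}),$$
as the weights and thresholds vary. It contains the prediction function of every parameter setting that respects the spike budget. The budget does not apply to input channels.

**Theorem 5 (VC-dimension of spiking networks).** *Let $s\ge1$, $T\ge3$ and $W\ge2$.*

1. *For any graph and any fixed leaks, $\mathrm{VCdim}(\mathcal N_s)=O\big(sW\ln(WT)\ln(sW\ln T)\big)$.*
2. *If the leaks are also trainable, the VC-dimension is $O\big(sW\ln^3(sWT)\big)$.*
3. *Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large, $T\ge n$ and $s\ln T\le n^{1-\gamma}$. Then some network with at most $n$ units and fixed leaks in $\{0,1\}$ has $\mathrm{VCdim}(\mathcal N_s)=\Omega_\gamma(sn^2\ln n\ln T)$, even on binary inputs.*

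Since $W\le n(n+1)$, part 1 gives $O(sn^2\ln n\ln T)$ throughout the range of part 3. The two bounds therefore match up to a constant.

The spike budget need not be chosen in advance.

**Corollary 6 (Generalization from observed spike counts).** *Fix the graph and the leaks, and draw $m$ labeled examples i.i.d. With probability at least $1-\delta$, every setting of the weights and thresholds satisfies*
$$\mathrm{err}\;\le\;2\,\widehat{\mathrm{err}}+O\!\left(\frac{\ln(em)\ln(emT)\sum_vd_v(1+\widehat s_v)+\ln(1/\delta)}{m}\right).$$
*Here $\mathrm{err}$ and $\widehat{\mathrm{err}}$ are its test and training error rates, and $\widehat s_v$ is the largest number of spikes of $v$ on a training input under that setting.*

**Discussion on the spike budget.** In Theorem 5, the maximum over neurons cannot be replaced by the average. Section B.5 gives networks with $W=O(N^2)$ that shatter $N^3$ inputs, although each of these runs has at most one spike per neuron on average.

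## 5 General Models of Influence

Let $V$ be a set of $n$ nodes. A cascade starts from a seed set $Y_0=X\subseteq V$ drawn from an arbitrary distribution $\mu$. It uses a hidden noise variable $\xi$, which has a known distribution and is independent of $X$. For $t=1,\dots,T$,
$$Y_t=\{v:g_v(Y_0,\dots,Y_{t-1},\xi)=1\}.$$
The local rule $g_v$ is an unknown member of a known Boolean class $\mathcal G_v$ of VC-dimension at most $d_v$, where $d_v\ge1$. The influence function is $F^{\mathbf g}_u(X)=\mathbf P_\xi(u\in Y_T)$. As in the partial observation setting of [19], the learner sees independent pairs $(X,Y_T)$ generated by the true rules $\mathbf g^*$.

**Theorem 7 (PAC learnability of general influence models).** *Let $D=\sum_vd_v$, $s\ge1$ and $T\ge2$. Suppose that no node changes state more than $s$ times, for any rules in the classes, any seed set and any noise value. For $\epsilon,\delta\in(0,1)$, least squares on*
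$$m=O\!\left(\frac{sD\ln^3(sDT)\ln(2/\epsilon)+\ln(1/\delta)}{\epsilon}\right)$$
*partially observed cascades returns rules $\widehat{\mathbf g}\in\prod_v\mathcal G_v$ such that, with probability at least $1-\delta$,*
$$\frac1n\sum_{u\in V}\mathbf E_{X\sim\mu}\Big[\big(F_u^{\widehat{\mathbf g}}(X)-F_u^{\mathbf g^*}(X)\big)^2\Big]\le\epsilon.$$

The left side is the excess squared error used in [19]. Every progressive model has $s=1$. In the general threshold model [15], an inactive node $v$ activates when $f_v(Y_{t-1})\ge\xi_v$, and $d_v$ can be taken to be the pseudo-dimension of the class containing $f_v$. Unrolling the $n$ steps of this process gives $\widetilde O(nD/\epsilon)$, while Theorem 7 gives $\widetilde O(D/\epsilon)$. The rules may also involve inhibition, memory and correlated noise.

In the deterministic LT model with $r$ edges, each node is a $(1,n)$-sparse halfspace module, polled until it activates. Theorem 4 thus also supplies a proof of the $\widetilde O(r+n)$ bound stated in [19, Lemma 7].

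## 6 Conclusion

Bounded reuse can replace acyclicity in the basic composition theorem of learning theory, and the worst-case price is exactly a harmonic number. This gives nearly additive sample bounds for dynamically routed systems, recurrent spiking networks and general diffusion models.

Theorem 3 uses large answer alphabets. We do not determine whether the extra logarithm in Corollary 2 is needed for Boolean modules that are called once. We also make no claim that the empirical risk minimization problems here can be solved efficiently.

# Appendix

## A Proofs for Section 3

We write $\mathrm{Ent}$ for Shannon entropy with natural logarithms. The following random experiment is used for both Theorems 1 and 4.

Fix inputs $x_1,\dots,x_m$. Let $\Gamma\subseteq\prod_v\mathcal G_v$ be a nonempty finite set whose members give distinct tuples of transcripts on these inputs. It suffices to bound $\ln|\Gamma|$. Draw $\mathbf G$ uniformly from $\Gamma$, and independently draw a uniform permutation $\sigma$ of $[m]$. Put
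$$\tau_k=\tau_{\mathbf G}(x_{\sigma(k)}),\qquad Z_k=(\sigma,\tau_1,\dots,\tau_{k-1}).$$
Let $Q^k_{v,j}$ and $A^k_{v,j}$ be the query and answer of the $j$-th call to $v$ in $\tau_k$. Let $P^k_{v,j}$ be the part of $\tau_k$ preceding that call. If there is no such call, all three equal a special symbol $*$. Note that $Q^k_{v,j}$ is determined by $(Z_k,P^k_{v,j})$, and that all these variables take finitely many values. The *cost* of module $v$ at position $k$ is
$$c_v(k)=\sum_j\mathrm{Ent}\big(A^k_{v,j}\,\big|\,Z_k,P^k_{v,j}\big).$$

### A.1 Proof of Theorem 1

The proof has two steps.

- The total entropy splits among the modules, even though their order is random.

  **Lemma 8 (Chain rule over modules).** $\ln|\Gamma|=\sum_v\sum_{k=1}^mc_v(k)$.

  *Proof.* See Section A.2. □

- Each call at position $k$ costs at most a $1/k$ share of the module's log growth function.

  **Lemma 9 (Cost of one call).** *For all $v,j,k$, we have $\mathrm{Ent}(A^k_{v,j}\mid Z_k,P^k_{v,j})\le\frac1k\ln\Pi_v(k)$.*

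  *Proof.* See Section A.3. □

*Proof of Theorem 1.* Only the terms $j\le s_v$ contribute to $c_v(k)$. The two lemmas give
$$\ln|\Gamma|\le\sum_vs_v\sum_{k=1}^m\frac{\ln\Pi_v(k)}k.$$
This is the first inequality. The second holds because $\Pi_v$ is nondecreasing. □

*Proof of Corollary 2.* If $m$ inputs are shattered, then $m\ln2\le D(1+\ln m)\ln(m+1)$. Hence $\ln m=O(\ln D)$, and substituting this back gives $m=O(D\ln^2D)$. □

### A.2 Proof of Lemma 8

*Proof.* Given $\sigma$, the transcripts determine $\mathbf G$. Therefore
$$\ln|\Gamma|=\mathrm{Ent}(\tau_1,\dots,\tau_m\mid\sigma)=\sum_k\mathrm{Ent}(\tau_k\mid Z_k).$$
Condition on $Z_k$, which fixes the input. The controller is deterministic. So the probability of a transcript is the product, over its calls, of the probability of the answer given the preceding part of the transcript.

Suppose that the call following a prefix $p$ is the $j$-th call to $v$. Then the event that $\tau_k$ begins with $p$ is exactly the event $P^k_{v,j}=p$. Indexing the factors by $(v,j)$, we obtain, at the realized values,
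$$-\ln\mathbf P(\tau_k\mid Z_k)=\sum_{v,j}-\ln\mathbf P\big(A^k_{v,j}\mid Z_k,P^k_{v,j}\big).$$
Calls that do not occur contribute zero, since $P^k_{v,j}=*$ forces $A^k_{v,j}=*$. Taking expectations gives $\mathrm{Ent}(\tau_k\mid Z_k)=\sum_vc_v(k)$. □

### A.3 Proof of Lemma 9

*Proof.* Write $Q_i=Q^i_{v,j}$, $A_i=A^i_{v,j}$ and $\mathbf Q=(Q_1,\dots,Q_k)$. The pair $(Q_i,A_i)$ is a fixed function of $(\mathbf G,\sigma(i))$. Since $\sigma$ is uniform and independent of $\mathbf G$, the pairs $(Q_i,A_i)_{i\le k}$ are exchangeable. This holds however the queries depend on $\mathbf G$.

The variables $\mathbf Q,A_1,\dots,A_{k-1}$ are functions of $(Z_k,P^k_{v,j})$. Hence
$$\begin{aligned}
\mathrm{Ent}(A_k\mid Z_k,P^k_{v,j})
&\le\mathrm{Ent}(A_k\mid\mathbf Q,A_1,\dots,A_{k-1})\\
&=\frac1k\sum_{i=1}^k\mathrm{Ent}\big(A_i\mid\mathbf Q,(A_{i'})_{i'\in[k]\setminus\{i\}}\big)\\
&\le\frac1k\sum_{i=1}^k\mathrm{Ent}(A_i\mid\mathbf Q,A_1,\dots,A_{i-1})\\
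&=\frac1k\,\mathrm{Ent}(A_1,\dots,A_k\mid\mathbf Q).
\end{aligned}$$
The first equality is exchangeability, and both inequalities drop conditioning. Given $\mathbf Q$, the positions of $*$ are fixed. The other answers are the values of a member of $\mathcal G_v$ at no more than $k$ fixed queries. So the answer vector takes at most $\Pi_v(k)$ values. □

### A.4 Proof of Theorem 3

*Proof.* We describe the module class, a family of parameter settings, and the controller.

1. **The module class.** For $z\in[B]^{sm}$, define $g_z$ on strings $y$ over $[B]$ of length less than $sm$. If $y$ is a prefix of $z$, then $g_z(y)$ is the next symbol of $z$. Otherwise $g_z(y)=\bot$. Every module uses the class $\{g_z\}$.

   Consider $k$ queries. Either all answers are $\bot$, or there is a longest query $y$ that is a prefix of $z$. In the second case, a query is a prefix of $z$ exactly when it is a prefix of $y$. Thus $y$ and $g_z(y)$ determine all the answers, and $\Pi_v(k)\le kB+1$.

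2. **The parameter settings.** Index the modules by the permutations $\pi=(\pi_1,\dots,\pi_m)$ of $[m]$. For $\ell\in[m]$, let $[\pi]_\ell$ be the orbit of $\pi$ under cyclic rotation of its first $\ell$ entries. There are $m!/\ell$ such orbits. Each element of $\{\pi_1,\dots,\pi_\ell\}$ is the $\ell$-th entry of exactly one member of $[\pi]_\ell$.

   For each $\ell$ and each orbit $O$ at level $\ell$, choose an arbitrary word $y_{\ell,O}\in[B]^s$. Assign to module $\pi$ the concatenation
   $$z_\pi=y_{m,[\pi]_m}\;y_{m-1,[\pi]_{m-1}}\cdots y_{1,[\pi]_1}.$$
   There are $\sum_\ell m!/\ell=m!\,H_m$ freely chosen words.

3. **The controller.** On input $i\in[m]$, run stages $\ell=m,m-1,\dots,1$. At stage $\ell$, visit each module $\pi$ with $\pi_\ell=i$ and read the word $y_{\ell,[\pi]_\ell}$.

   To read it, the controller needs the words that precede it in $z_\pi$. For each $\ell'>\ell$ we have $i\in\{\pi_1,\dots,\pi_{\ell'}\}$, so $[\pi]_{\ell'}$ contains a permutation whose $\ell'$-th entry is $i$. By induction, $y_{\ell',[\pi]_{\ell'}}$ was read from that module at stage $\ell'$. The controller therefore knows the required prefix, and $s$ calls reveal the next word.

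   For parameters outside our family, the controller follows the same procedure and halts if it receives $\bot$. In all cases, $\pi$ is visited only at the stage given by the position of $i$ in $\pi$. So every module is $s$-call.

The word $y_{\ell,[\pi]_\ell}$ is read on input $\pi_\ell$. Different choices of words thus give different tuples of transcripts on the inputs $1,\dots,m$, and $\Pi(m)\ge B^{s\,m!\,H_m}$. The ratio in the theorem is at least $H_m\ln B/\ln(mB+1)$, and it is at most $H_m$ by Theorem 1. □

## B Proofs for Section 4

We keep the random experiment of Section A. Call the labeled queries to $v$ in $\tau_i$ the $i$-th *bag*. A predictor is *wrong on a bag* if it mislabels at least one query in it.

### B.1 Proof of Theorem 4

The proof again has two steps.

- The earlier bags usually predict the whole of the next one.

  **Lemma 10 (Predicting a bag).** *For each $v$ and $k\le m$, there is a Boolean function $\widehat g$, determined by $Z_k$, that is wrong on the $k$-th bag with probability at most $\kappa_v/k$.*

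  *Proof.* See Section B.2. □

- When the prediction fails, it is enough to say which calls were answered 1.

  **Lemma 11 (Cost of a sparse module).** *Let $v$ be $(s,T)$-sparse. If a function determined by $Z_k$ is wrong on the $k$-th bag with probability at most $p\in(0,1]$, then $c_v(k)\le p\big(s\ln(T+1)+\ln(e/p)\big)$.*

  *Proof.* See Section B.3. □

*Proof of Theorem 4.* Apply Lemma 11 with $p_k=\min\{1,\kappa_v/k\}$. For $k\le m$ we have $\ln(e/p_k)\le L_v$. Moreover,
$$\sum_{k=1}^mp_k\le\int_0^m\min\{1,\kappa_v/t\}\,dt\le\kappa_vL_v.$$
Thus $\sum_kc_v(k)\le\kappa_vL_v(s_v\ln(T+1)+L_v)$, and Lemma 8 finishes the proof. □

### B.2 Proof of Lemma 10

*Proof.* The case $k=1$ is trivial, since $\kappa_v\ge1$. Let $k\ge2$. Condition on $\mathbf G$ and on the set $\{\sigma(1),\dots,\sigma(k)\}$. This fixes $k$ bags, which appear in uniformly random order.

*General classes.* Let $\widehat g\in\mathcal G_v$ be consistent with the first $\lceil k/2\rceil$ bags, and chosen as a function of those bags alone. The class $\mathcal G_v$ induces at most $\Pi_v(mT)$ labelings of the queries in the $k$ bags. A labeling that is wrong on at least $a$ bags is consistent with the first $\lceil k/2\rceil$ with probability at most $2^{-a}$. Hence the expected number of bags on which $\widehat g$ is wrong is at most
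$$\sum_{a\ge1}\min\{1,\Pi_v(mT)2^{-a}\}\le\log_2\Pi_v(mT)+2.$$
By symmetry, each of the last $\lfloor k/2\rfloor\ge k/3$ positions has the same error probability. That probability is therefore at most $\kappa_v/k$.

*Halfspaces.* Associate the constraint $\langle w,q\rangle\ge0$ with each query labeled 1, and $\langle w,q\rangle\le-1$ with each query labeled 0. A positive multiple of the true weight vector satisfies all these constraints. Let $\widehat g$ be the halfspace given by the unique minimum-norm solution for the first $k-1$ bags.

Let $w^\circ$ be the minimum-norm solution for all $k$ bags. By the optimality conditions, $w^\circ$ is a nonnegative combination of the inward normals of its active constraints. By Carathéodory's theorem for cones, at most $d_v$ of them suffice. Fix such a set of constraints independently of the order of the bags. Then $w^\circ$ is also the minimum-norm solution of every subsystem containing that set. So at most $d_v$ bags change the solution when removed. Unless one of them comes last, $\widehat g$ is given by $w^\circ$ and is correct on the last bag. □

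### B.3 Proof of Lemma 11

*Proof.* Let $\widehat g$ be the predictor, and let $p'\le p$ be its actual error probability. Consider the following experts for the successive answers of $v$ in $\tau_k$. One expert answers according to $\widehat g$ and has weight $1-p'$. For each $J\subseteq[T]$ with $|J|\le s$, another expert answers 1 on the $j$-th call exactly when $j\in J$. There are at most $(T+1)^s$ of these, and they share weight $p'$ equally.

At the $j$-th call to $v$, consider the experts that were correct on all earlier calls to $v$. Assign to each answer the fraction of their weight that predicts it. This probability assignment is a function of $(Z_k,P^k_{v,j})$. If the call does not occur, assign probability 1 to $*$.

The product of the probabilities assigned to the actual answers telescopes to the weight of the experts that are correct throughout. This weight is at least $1-p'$ when $\widehat g$ is correct. By sparsity, it is always at least $p'(T+1)^{-s}$. Conditional entropy is at most the expected log loss of any probability assignment based on the conditioning variables. With the convention $0\ln(1/0)=0$, we get
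$$c_v(k)\le(1-p')\ln\frac1{1-p'}+p'\ln\frac{(T+1)^s}{p'}\le p'\Big(s\ln(T+1)+\ln\frac e{p'}\Big).$$
The last expression is nondecreasing in $p'\in[0,1]$. □

### B.4 Proof of Theorem 5, Parts 1 and 2

*Proof.* Unrolling Eq. (1) gives
$$U_v(t)-\theta_v=\sum_{u\in N(v)}w_{vu}\sum_{t'<t}\alpha_v^{t-1-t'}S_u(t')\;-\;\theta_v\Big(1+\sum_{t'<t}\alpha_v^{t-1-t'}S_v(t')\Big).\tag{2}$$
Treat each neuron as a module. The controller polls every neuron at each time step, and halts with output 0 as soon as one fires for the $(s+1)$-th time. Every module is then $(s+1,T)$-sparse.

1. For a fixed leak, Eq. (2) is the inner product of $(w_v,\theta_v)\in\mathbb R^{d_v}$ with a vector that the controller can compute from the input and the earlier spikes. So we may take $\kappa_v=d_v$. If $m$ inputs are shattered, Theorem 4 gives
$$m\ln2\le W\ln(em)\big((s+1)\ln(T+1)+\ln(em)\big).$$
This implies $\ln(em)=O(\ln(sW\ln T))$. Substituting back proves the claim.

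2. For a trainable leak, let the query be the input and spike history. For each query, Eq. (2) is a polynomial of degree at most $T$ in $d_v+1$ parameters. By Warren's bound [1, Theorem 8.3], $k$ such polynomials have at most $2(2ekT)^{d_v+1}$ patterns of being nonnegative or negative. Hence $\kappa_v=O(d_v\ln(emT))$. A shattered set of size $m$ then satisfies $m=O(sW\ln^3(emT))$, which gives $m=O(sW\ln^3(sWT))$. □

### B.5 Proof of Theorem 5, Part 3

The construction stores digits in the weights and reads one digit per spike. As in Theorem 3, the leading digits of a weight are shared among several neurons, so they can be read without using the spikes of the target neuron.

**Lemma 12 (Digit extraction with few spikes).** *Let $\beta,s\ge1$ and $h\ge0$ be integers, and put $B=2^\beta$, $M=2^h$ and $K=Ms$. Let $N\ge K\beta$ be a multiple of $M$, and let $T\ge K(B+2)$. Then there is a network with at most $7N+2$ units and leaks in $\{0,1\}$ for which $\mathcal N_s$ shatters $N^2s\beta(1+h/2)$ binary inputs.*

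*Proof.* All thresholds equal 1.

1. **The stored numbers.** For $u,c\in\{0,\dots,N-1\}$, let $z_{u,c}\in[0,1)$ be a number with $K$ digits in base $B$. Split the digits into $M$ blocks of length $s$, numbered $M-1,\dots,0$ from most to least significant. Let $\lambda(i)$ be the binary length of $i$, with $\lambda(0)=0$. We require that block $i$ of $z_{u,c}$ depend only on $(c,i,\lfloor u/2^{\lambda(i)}\rfloor)$. The number of freely chosen blocks is
$$N^2\sum_{i=0}^{M-1}2^{-\lambda(i)}=N^2(1+h/2),$$
and each has $s\beta$ bits. Write $\oplus$ for bitwise exclusive or. Since $i<2^{\lambda(i')}$ for all $i'\ge i$, the numbers $z_{v\oplus i,c}$ and $z_{v,c}$ agree on blocks $M-1,\dots,i$.

2. **The network.** There are $N$ *storage neurons* with leak 1. There is a *register* $R_{\ell,j}$ for each $\ell\in[K]$ and $0\le j<\beta$, and one output neuron. These have leak 0. The weights into storage neuron $u$ are as follows.

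   | Source | Weight |
   |---|---|
   | channel $\mathrm{col}_c$ | $z_{u,c}$ |
   | channel $\mathrm{sel}_u$ | $1$ |
   | channel $\mathrm{down}_\ell$ | $-(B-1)B^{-\ell}$ |
   | channel $\mathrm{up}_\ell$ | $B^{-\ell}$ |
   | register $R_{\ell,j}$ | $-2^jB^{-\ell}$ |

   Each register, and the output neuron, receives weight $1/2$ from every storage neuron and weight $1/2$ from its own *gate* channel. There are at most $2N+1$ neurons and $5N+1$ channels.

3. **The inputs.** Fix $v$, $c$, a digit position $\ell^*$ and a bit position $j^*$. Channel $\mathrm{col}_c$ spikes at time 0. For $\ell\in[K]$, phase $\ell$ begins at time $t_\ell=1+(\ell-1)(B+2)$. Its *reader* is $r=v\oplus i$, where $i$ is the block containing digit $\ell$.

   - Channels $\mathrm{sel}_r$ and $\mathrm{down}_\ell$ spike at time $t_\ell$.
   - Channel $\mathrm{up}_\ell$ spikes at times $t_\ell+1,\dots,t_\ell+B-1$.
   - The gate of $R_{\ell,j}$ spikes at time $t_\ell+B-a$ for each $a\in\{0,\dots,B-1\}$ whose $j$-th bit is 1.

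   The gate of the output neuron copies the gate of $R_{\ell^*,j^*}$. This input does not depend on the stored numbers.

4. **The run.** Let $a_1,\dots,a_K$ be the digits of $z_{v,c}$. We claim that no neuron fires at time $t_\ell$, and that each storage neuron $u$ then has potential
$$\rho_u=z_{u,c}-\sum_{\ell'<\ell}a_{\ell'}B^{-\ell'}<1.$$
This holds for $\ell=1$. Assume it for $\ell$. By step 1, the reader satisfies $a_\ell B^{-\ell}\le\rho_r<(a_\ell+1)B^{-\ell}$.

   At time $t_\ell+B-a$, the channels $\mathrm{down}_\ell$ and $\mathrm{up}_\ell$ have contributed $-aB^{-\ell}\le0$ in total. Registers only lower potentials. So no storage neuron other than $r$ fires in this phase, and no register fires before $r$ does.

   Until it fires, the reader has potential $1+\rho_r-aB^{-\ell}$, as $a$ decreases from $B-1$ to 0. It first fires at $t^*=t_\ell+B-a_\ell$. The reset then cancels the contribution of $\mathrm{sel}_r$, so its potential is at most $\rho_r<1$ for the rest of the phase.

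   At time $t^*+1$, exactly those registers $R_{\ell,j}$ fire for which bit $j$ of $a_\ell$ is 1. At time $t^*+2\le t_{\ell+1}$, they subtract $a_\ell B^{-\ell}$ from every storage neuron. The contributions of $\mathrm{down}_\ell$ and $\mathrm{up}_\ell$ cancel. This proves the claim for $\ell+1$. Nothing fires after the last phase.

Different blocks have different readers, so each storage neuron fires at most $s$ times. Every other neuron fires at most once, and all spikes occur by time $K(B+2)$. The output neuron fires exactly when bit $j^*$ of $a_{\ell^*}$ is 1. Choosing one input for each freely chosen bit gives a shattered set of the stated size. □

*Proof of Theorem 5, part 3.* Take $\beta=\lfloor\frac\gamma3\log_2T\rfloor$ and $h=\lfloor\frac\gamma3\log_2n\rfloor$. Let $N$ be the largest multiple of $M$ with $7N+2\le n$. For large $n$ we have $\beta\ge1$ and $N\ge n/8$, and
$$K\beta\le n^{\gamma/3}s\ln T\le n^{1-2\gamma/3}\le N,\qquad K(B+2)\le T^{\gamma/3}\,T^{1-\gamma}\,(T^{\gamma/3}+2)\le T.$$
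Lemma 12 now gives VC-dimension $\Omega_\gamma(sn^2\ln n\ln T)$. □

For the claim about average spike counts in Section 4, take $h=0$, $\beta=1$ and $s=N$ in Lemma 12. Then $N^3$ inputs are shattered, and each run has at most $2N+1$ spikes among $2N+1$ neurons.

### B.6 Proof of Corollary 6

*Proof.* We use the relative deviation bound [2]. For a class of events with growth function $\Pi$, the probability that some event has true frequency $p$ and empirical frequency $\widehat p$ with $p-\widehat p>t\sqrt p$ is at most $4\Pi(2m)e^{-mt^2/4}$. Since $t\sqrt p\le(p+t^2)/2$, with probability at least $1-\delta'$ all events satisfy
$$p\le2\widehat p+\frac4m\ln\frac{4\Pi(2m)}{\delta'}.\tag{3}$$
Fix budgets $s_v\in\{0,\dots,T\}$. For each parameter setting, consider the event that the network mislabels the example or some neuron $v$ fires more than $s_v$ times. Given the labeled example as input, the controller of Section B.4 decides this event with $(s_v+1,T)$-sparse halfspace modules. By Theorem 4,
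$$\ln\Pi(2m)=O\Big(\ln(em)\ln(emT)\sum_vd_v(1+s_v)\Big).$$
There are at most $(T+1)^W$ budget vectors. Apply Eq. (3) to each, with $\delta'=\delta(T+1)^{-W}$, and take a union bound. For a given parameter setting, choose $s_v=\widehat s_v$. Then $\widehat p=\widehat{\mathrm{err}}$ and $p\ge\mathrm{err}$. □

## C Proofs for Section 5

### C.1 Proof of Theorem 7

We first bound the VC-dimension with the noise treated as an input, and then average over the noise.

**Lemma 13 (Covering number of influence functions).** *There is $\Delta=O(sD\ln^3(sDT))$ with the following property. For every distribution $\nu$ on pairs $(X,u)$ and every $\eta\in(0,1)$, the functions $(X,u)\mapsto F_u^{\mathbf g}(X)$ have an $\eta$-cover in $L_1(\nu)$ of size at most $e(\Delta+1)(2e/\eta)^\Delta$.*

*Proof.* Let $\phi_{\mathbf g}(X,u,\xi)=\mathbf 1(u\in Y_T)$. A controller computes $\phi_{\mathbf g}$ by asking every node, at every step, whether it changes state. On the query $q=(Y_0,\dots,Y_{t-1},\xi)$, the answer is $g_v(q)\oplus\mathbf 1(v\in Y_{t-1})$. The second term is a fixed function of $q$. So this module has the same growth function as $\mathcal G_v$, which is at most $(k+1)^{d_v}$ by Sauer's lemma. By assumption it is $(s,T)$-sparse.

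Theorem 4 gives $\ln\Pi(m)=O(sD\ln^3(emT))$. Hence $\{\phi_{\mathbf g}\}$ has VC-dimension $\Delta=O(sD\ln^3(sDT))$. By Haussler's theorem [11], a class of VC-dimension $\Delta$ has an $\eta$-cover in $L_1$ of the stated size, consisting of members of the class, under any distribution. Apply this to the product of $\nu$ and the law of $\xi$. The cover transfers to influence functions because
$$\mathbf E_\nu\big|F_u^{\mathbf g}(X)-F_u^{\mathbf g'}(X)\big|\le\mathbf E_{\nu,\xi}\big|\phi_{\mathbf g}(X,u,\xi)-\phi_{\mathbf g'}(X,u,\xi)\big|.\qquad\square$$

*Proof of Theorem 7.* For each cascade $(X^i,Y_T^i)$, draw a node $u_i$ uniformly and independently, and put $y_i=\mathbf 1(u_i\in Y^i_T)$. The regression function of $y_i$ on $(X^i,u_i)$ is $F^{\mathbf g^*}$. Let $\eta=\epsilon/4$, and choose $\widehat{\mathbf g}$ to minimize $\frac1m\sum_i(F^{\mathbf g}_{u_i}(X^i)-y_i)^2$ to within $\eta$.

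Let $\mathcal E(\mathbf g)$ and $\widehat{\mathcal E}(\mathbf g)$ be the expected and empirical squared losses of $\mathbf g$, minus those of $\mathbf g^*$. Then $\mathcal E(\widehat{\mathbf g})$ is the quantity to be bounded, and $\widehat{\mathcal E}(\widehat{\mathbf g})\le\eta$.

We use the following case of a theorem of Lee, Bartlett and Williamson [8, Theorem 11.4]. Suppose the labels and functions take values in $[0,1]$, and the class has an $(\eta/40)$-cover of size at most $\mathcal C$ in every empirical $L_1$ metric. Then, except with probability $14\,\mathcal C\,e^{-\eta m/2568}$, every function in the class satisfies $\mathcal E\le2\widehat{\mathcal E}+2\eta$.

By Lemma 13, $\ln\mathcal C=O(sD\ln^3(sDT)\ln(2/\epsilon))$. For the stated $m$, the failure probability is therefore at most $\delta$. Outside the failure event, $\mathcal E(\widehat{\mathbf g})\le4\eta=\epsilon$. □
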